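# The Exact Price of a Bit in Distributed Sparse Feature Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study recovery of the support of an $s$-sparse linear model in $\mathbb R^p$ from $n$ samples held by $N$ clients. Barghi, Najafi and Motahari use majority voting to match the centralized sample complexity up to a constant factor, at a cost of $O(N\log p)$ transmitted indices. We determine both the optimal cost and the optimal constant. Under their network-size and signal conditions, $O(N+s\log(ep/s))$ bits in total give exact recovery with exponentially small error, in one round and polynomial time. For a bounded signal-to-noise ratio, this cost is optimal even with interaction. For isotropic designs we then find the exact error exponent of one-round protocols at every budget of larger order. At subpolynomial budgets, the centralized exponent is attainable if and only if the clients send at least $(1-o(1))\log_2p$ bits on average and the signal is at least $2+\sqrt2$ times the single-client recovery threshold. One short broadcast removes the first requirement and lowers the second factor to $2$. Further rounds do not help.

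**Index Terms:** Distributed learning, sparse feature selection, communication cost, error exponent, list decoding.

## I. Introduction

When data are spread over clients with narrow links, a natural way to select features is to hold a vote. Each client nominates a few coordinates, and a server keeps the popular ones. Barghi, Najafi and Motahari [1] analyze this scheme with the debiased LASSO. Their main theorem compares its sample complexity with that of pooling the data, up to an unspecified constant.

Voting has two drawbacks. Most clients send nearly the same list, so the server receives the same information many times. A vote also hides how confident the client is, which loses a constant factor in samples. It is therefore natural to ask how many bits are needed, and how much reliability a given number of bits can buy.

We answer both questions. To remove the redundancy, each client sends one symbol of a codeword that represents its selected set. To convey confidence, it does so for several nested sets and adds a hash of each. With suitable hash lengths, this scheme attains the best possible error exponent.

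Table I summarizes the results. Here $\rho$ is the ratio of the minimum nonzero coefficient magnitude to the noise level, and $a=\rho\sqrt{n/(2N\log p)}$ is the signal strength at one client.

**Table I.** Cost and reliability. The last two rows refer to the isotropic regime (2), where $e^{-(1+o(1))n\rho^2/8}$ is the centralized optimum.

| Method | Total sent by clients | Failure probability |
|---|---|---|
| Majority vote [1] | $O(N\log p)$ indices | $O(1/N+N/p)$, approximate recovery |
| Low-threshold vote [2] | $O(Ns\log p)$ bits | $(s+1)/p$, also for weaker signals |
| This paper, one round | $O(N+s\log(ep/s))$ bits | $e^{-cn\min(\rho^2,1)}$ |
| This paper, one round, $a\ge2+\sqrt2$ | $N\log_2p$ bits | $e^{-(1+o(1))n\rho^2/8}$ |
| This paper, two rounds, $a\ge2$ | any $\omega(N+s\log p)$ bits | $e^{-(1+o(1))n\rho^2/8}$ |

### A. Related Works

Averaging debiased LASSO estimators gives centralized rates with order $p$ numbers per client [3]. Barik and Honorio [4] allow small local samples and use up to $p$ bits per client. The closest successor to [1] is by Fonseca and Nadler [2], who prove exact recovery at signal levels where single clients fail. Related voting schemes cover normal means [5], orthogonal matching pursuit [6] and quantile regression [7]. These works give sufficient conditions and do not identify the optimal error exponent. Our results complement their weak-signal guarantees, since an exponent of zero does not rule out consistency.

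We use several existing ideas. Letting each sensor send one symbol of a codeword for its local decision is due to Wang, Han, Varshney and Chen [8]; see [9] for a large-deviation analysis. Error exponents for a fixed number of hypotheses, without and with feedback, are studied in [10], [11]. Hashing for hypothesis testing appears in [12], and decoding at several reliability levels goes back to Forney [13]. Our converse combines the classical change of measure [14] with the division of information among coordinates used in [15], [16]. To our knowledge, the allocation of hash bits and the exact exponents below are new.

Section II states the problem and the main theorem. Section III gives the algorithms, and Section IV proves the theorem. Section V evaluates the exponents, and Section VI concludes.

## II. Problem Setting and Main Results

Client $i\in[N]$ holds $m=n/N$ samples
$$Y_i=X_i\theta^*+\omega_i,\qquad \omega_i\sim\mathcal N(0,\sigma^2I_m).\tag{1}$$
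The design rows are $\mathcal N(0,\Sigma)$, where $\Sigma$ has unit diagonal and smallest eigenvalue at least $\nu>0$. All rows and noise vectors are independent. The support $T$ of $\theta^*$ belongs to $\mathcal S=\{S\subseteq[p]:|S|\le s\}$, where $1\le s\le p/2$. We assume $|\theta^*_j|\ge\beta$ on $T$ and put $\rho=\beta/\sigma$. The error of an estimator is
$$P_e=\sup_{\theta^*}\mathbb P(\hat T\ne T).$$
Exact recovery meets the false-positive and true-positive targets of [1] for all tolerances.

In a *protocol*, clients send bits one at a time. The next speaker is determined by the earlier bits and shared randomness, so silence carries no information. The bit itself may also depend on the speaker's data. The server computes $\hat T$ from the bits and the shared randomness.

The cost $B$ is the worst-case number of client bits, and $b=B/N$. Server broadcasts, including any announcement of $\hat T$, are not counted. In a *one-round* protocol, client $i$ sends a fixed number $b_i$ of bits without seeing the other messages, and $\sum_ib_i\le B$.

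For exact constants we fix $a>0$ and let $p\to\infty$ with
$$\Sigma=I,\quad \rho=a\sqrt{\frac{2\log p}{m}},\quad s=p^{o(1)},\quad \frac m{s\log p}\to\infty,\quad \frac Ns\to\infty,\quad \frac{B}{N+s\log p}\to\infty.\tag{2}$$
In this regime $s,\beta,\sigma$ are known. We describe the budget by
$$\gamma=\lim\min\Big\{1,\frac b{\log_2p}\Big\},\qquad \tau=\lim\Big(1-\frac{\log b}{\log p}\Big)_+^{1/2}.$$
These limits always exist along a subsequence, and $\gamma<1$ forces $\tau=1$. A class of procedures *has exponent $E$* if its smallest $P_e$ is $p^{-(E+o(1))N}$.

**Theorem 1 (Main Results).**

**(i) Total cost.** *There are $C,c>0$, depending only on $\nu$, with the following property. Suppose $m\ge Cs\log p$ and $m\rho^2\ge C\log p$. Then a deterministic, polynomial-time, one-round protocol with $\lceil Cs\log(ep/s)/N\rceil$ bits per client achieves*
$$P_e\le e^{-cn\min(\rho^2,1)}.$$
*It uses $s,\beta,\nu$ but not $\Sigma$ or $\sigma$. Conversely, every protocol with $P_e\le1/2$ has*
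$$B\ge\max\Big\{s\log_2\frac ps-1,\ \frac4{m\rho^2}\log\frac1{4P_e}\Big\}.$$

*In regime (2), the following also hold.*

**(ii) Centralized.** *Estimators that see all the data have exponent $a^2/4$.*

**(iii) One round.** *One-round protocols of cost $B$ have exponent*
$$E_1(a,\gamma,\tau)=\max_{0\le\alpha\le1}\min\Big\{(1-\alpha)(a-\tau)_+^2,\ \ \alpha(1-\alpha)a^2-\alpha(1-\gamma)\Big\}.\tag{3}$$

**(iv) Interactive.** *If $B=p^{o(1)}$, arbitrary protocols of cost $B$ have exponent*
$$E_2(a)=\min\{(a-1)_+^2,\ a^2/4\}.$$

*For every fixed $\varepsilon>0$, these exponents are attained to within $\varepsilon$ in polynomial time. In (iv), this takes two rounds and one broadcast of $O_\varepsilon(\log p)$ bits.*

The hypotheses of (i) follow from the network-size and signal conditions of [1, Theorem 1]. We do not need that paper's restrictions $s=O(\log p)$ and $N=o(p)$, or a sparse precision matrix. For $\rho\le1$, part (i) shows that error $e^{-cn\rho^2}$ costs $\Theta(N+s\log(ep/s))$ bits. When $N\ge Cs\log(ep/s)$, each client sends a single bit.

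An exponent $E>0$ corresponds to the sample size
$$n=(2a^2/E+o(1))\,\rho^{-2}\log(1/P_e).$$
The centralized constant is therefore $8$. By (3), one round attains it exactly when $\gamma=1$ and $a\ge(2+\sqrt2)\tau$.

## III. The Proposed Algorithms

We use the following form of standard concatenated codes, constructed in Appendix A. Let $k_0=\lceil\log_2|\mathcal S|\rceil=O(s\log(ep/s))$.

**Lemma 1.** *There are polynomial-time encodings $S\mapsto(\phi_1(S),\dots,\phi_N(S))$ of $\mathcal S$ of the following two kinds.*

*(a) Each symbol has at most $\lceil C_0k_0/N\rceil$ bits, and any $c_0N$ wrong symbols can be corrected in polynomial time. Here $C_0,c_0>0$ are absolute constants.*

*(b) For any fixed $\xi\in(0,1)$, each symbol has $O_\xi(1+k_0/N)$ bits, and distinct codewords agree in at most $\xi N$ places. At most $3/\xi$ codewords agree with a given word in $\xi N$ or more places, and they can be listed in polynomial time.*

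For $|S|>s$ we set $\phi_i(S)=\phi_i(\emptyset)$. The first algorithm combines code (a) with the multi-stage LASSO of T. Zhang [17].

**Algorithm 1 (fewest bits).** Put $\kappa=\nu/64$ and $\lambda=\kappa\beta/16$.

- *Stage One.* Client $i$ starts from $S=\emptyset$ and repeats the following update $\lceil\log_2(2s)\rceil$ times:
$$\hat\theta\in\arg\min_\theta\Big\{\frac{\|Y_i-X_i\theta\|_2^2}{2m}+\lambda\sum_{j\notin S}|\theta_j|\Big\},\qquad S\leftarrow\{j:|\hat\theta_j|>\beta/2\}.$$
It then sends $\phi_i(S)$.
- *Stage Two.* The server decodes the received word.

The remaining algorithms work in regime (2) and use a sample-split debiased LASSO [18]. Let $R=m/(s\log p)$. A client computes the LASSO $\tilde\theta$ from $m_1=\lceil mR^{-1/4}\rceil$ samples, with penalty $\sigma R^{1/8}\sqrt{\log p/m_1}$. From its other $m_2=m-m_1$ samples $(X,Y)$, it forms the scores
$$Z=\frac a\beta\,\hat\theta^d,\qquad \hat\theta^d=\tilde\theta+\frac1{m_2}X^\top(Y-X\tilde\theta).$$

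Suppose $a>\tau$, since otherwise $E_1=0$. Fix an integer $L\ge1$ with $\eta=(a-\tau)/(L+1)<1$, and put $v_\ell=\tau+\ell\eta$ for $0\le\ell\le L+1$. Define nested sets and levels by
$$F_\ell=\{j:|Z_j|\ge v_\ell\}\quad(1\le\ell\le L),\qquad q_j=\#\{\ell\in[L]:j\in F_\ell\}.$$
The level vector $q$ determines the sets. Level $\ell$ has cost $A_\ell$ for a null coordinate and cost $D_\ell$ for a true one, where
$$A_0=0,\qquad A_\ell=v_\ell^2\ \ (\ell\ge1),\qquad D_\ell=(a-v_{\ell+1})^2.$$
In particular, $D_L=0$. We add a client index when needed.

**Algorithm 2 (polynomial budgets, $\tau<1$).**

- *Stage One.* Each client sends the pairs $(j,q_j)$ for $j\in F_1$. If they do not fit in $b$ bits, it sends an empty list.
- *Stage Two.* The server gives level $0$ to unreported coordinates and selects $j$ if
$$\sum_iD_{q_{ij}}<\sum_iA_{q_{ij}}.\tag{4}$$

When $\tau=1$, a client may be unable to name even one coordinate. Let $\alpha$ attain the maximum in (3). Since $a>1$, we have $E_1>0$ and $0<\alpha<1$. Define
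$$G(u)=\min\Big\{\gamma,\frac{u^2-1}\alpha\Big\},\qquad t_\ell=\big\lfloor(1-\eta)\big(G(v_\ell)-G(v_{\ell-1})\big)\log_2p\big\rfloor .$$
The set $F_\ell$ receives a hash of $t_\ell$ bits. A null coordinate with score $u$ appears with probability about $p^{-(u^2-1)}$ and spoils every hash below its level. The function $G$ ensures that the rarity of this event pays for the bits it spoils.

Take code (b) with $\xi=\eta/L$. Draw shared, independent, uniform binary matrices $H_{i\ell}$ of size $t_\ell\times p$. Fix an integer $K$ with $K\eta^2\min(\alpha,1-\alpha)\ge E_1+2$. Client $i$ maps a level vector to the message
$$M_i(q)=\Big(|F_\ell|\bmod(4K+1),\ \ \phi_i(F_\ell),\ \ H_{i\ell}\mathbf 1_{F_\ell}\bmod2\Big)_{\ell=1}^L .$$

Say that $j$ *deviates* from $S$ if $j\notin S$ and $q_j>0$, or if $j\in S$ and $q_j<L$. Let $\mathcal N_S$ be the set of level vectors with at most $K$ deviations. Set
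$$w_S(q)=\prod_{j\notin S}p^{-A_{q_j}}\prod_{j\in S}p^{-D_{q_j}},\qquad W_{iS}(\mu)=p^{-K\eta^2}+\sum_{q\in\mathcal N_S:\,M_i(q)=\mu}w_S(q).$$

**Algorithm 3 (subpolynomial budgets, $\tau=1$).**

- *Stage One.* Client $i$ sends $\mu_i=M_i(q_i)$.
- *Stage Two.* For each $\ell$, the server list-decodes $(\phi_i(F_{i\ell}))_{i\le N}$. Let $\mathcal L$ be the union of the lists. The server outputs an $S\in\mathcal L$ that maximizes $\prod_iW_{iS}(\mu_i)$, or $\emptyset$ if $\mathcal L$ is empty.

The hashes take at most $(1-\eta)\gamma\log_2p$ bits per client. The rest takes $O(1+s\log p/N)=o(b)$ bits, so the message fits for large $p$. Since $N/s\to\infty$, there are also at most $p^2$ possible messages. Decoding takes polynomial time because $|\mathcal L|\le3L/\xi$ and $|\mathcal N_S|\le(Lp+1)^K$.

## IV. Performance Analysis

We first bound the local errors and the overlap between the messages produced by two supports. We then analyze the server and prove the converses.

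### A. Specific Notations

Logarithms are natural unless marked otherwise. We write $P^M$ for the law of $M$ under $P$, and use $\mathrm{KL}$, $\mathrm{TV}$ and $I(\cdot\,;\cdot)$ for relative entropy, total variation and mutual information. In regime (2), the quantities $a,L,K$ stay fixed as $p\to\infty$. All $o(1)$ terms are uniform over clients and over $\theta^*$. We repeatedly use
$$D_\ell\ge(a-v_\ell)^2-2a\eta.\tag{5}$$

### B. Analysis of Performance per Client

The next three lemmas are proved in Appendix B.

**Lemma 2.** *Under the hypotheses of Theorem 1(i), a client in Algorithm 1 ends with $S\ne T$ with probability at most $e^{-c_1m\min(\rho^2,1)}$, where $c_1>0$ depends only on $\nu$.*

**Lemma 3.** *In regime (2), for each client there are $g\sim\mathcal N(0,I_p)$ and an event $\Psi$ with $\mathbb P(\Psi^c)=p^{-\omega(1)}$ on which*
$$\big\|Z-a\theta^*/\beta-g/\sqrt{2\log p}\big\|_\infty=o(1).$$

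Take sets $J_0\subseteq T^c$ and $J_1\subseteq T$ of bounded size, and numbers $u_j\in[0,a]$. Lemma 3 and the independence of the $g_j$ give
$$\mathbb P\big(\Psi,\ |Z_j|\ge u_j\text{ on }J_0,\ |Z_j|\le u_j\text{ on }J_1\big)\le p^{o(1)}\prod_{J_0}p^{-u_j^2}\prod_{J_1}p^{-(a-u_j)^2}.\tag{6}$$

For the rest of this subsection, $\tau=1<a$.

**Lemma 4.** *For $1\le u\le a$,*
$$\alpha\big(u^2-1+G(u)\big)+(1-\alpha)(a-u)^2\ge E_1,\tag{7}$$
$$u^2-1+(a-u)^2\ge E_2\ge E_1.\tag{8}$$

By (6), the probability of more than $K$ deviations from $T$ is at most
$$p^{o(1)}\big(p^{1-v_1^2}+sp^{-\eta^2}\big)^{K+1}+\mathbb P(\Psi^c)\le p^{-K\eta^2}$$
for large $p$. Applying (6) also to each $q\in\mathcal N_T$, we obtain, for every choice of the hash matrices,
$$\mathbb P(\mu_i=\mu\mid H)\le p^{o(1)}W_{iT}(\mu).\tag{9}$$
Moreover, for large $p$,
$$\sum_qw_S(q)\le(1+Lp^{-v_1^2})^p(1+Lp^{-\eta^2})^s\le2,\qquad \sum_\mu W_{iS}(\mu)\le3.\tag{10}$$

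The next theorem is the main step of the analysis.

**Theorem 2 (Overlap of two supports).** *For distinct $S,S'\in\mathcal S$, there is $\alpha'\in\{\alpha,\frac12,1-\alpha\}$ such that every $i$ with $\phi_i(S)\ne\phi_i(S')$ satisfies*
$$\mathbb E_H\sum_\mu W_{iS}(\mu)^{\alpha'}W_{iS'}(\mu)^{1-\alpha'}\le p^{-E_1+(2a+1)\eta+o(1)}.$$
*The bound is uniform in $S,S'$ and $i$.*

*Proof.* Powers between $0$ and $1$ are subadditive. By (10), the choice of $K$ and the bound $p^2$ on the number of messages, the constant terms $p^{-K\eta^2}$ contribute $O(p^{-E_1})$. We discard them.

Define the *profile* of $q\in\mathcal N_S$ by $f_\ell=|F_\ell\setminus S|$ and $d_\ell=|S\setminus F_\ell|$ for $\ell\in[L]$. The sequence $f$ is nonincreasing and $d$ is nondecreasing. There are at most $(K+1)^{2L}$ profiles. Put
$$x_\ell=v_\ell^2-v_{\ell-1}^2,\qquad y_\ell=D_{\ell-1}-D_\ell,\qquad z_\ell=t_\ell/\log_2p.$$
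The definition of $G$ gives
$$\alpha z_\ell\le x_\ell,\qquad \sum_\ell z_\ell\le1,\qquad \sum_{\ell\le k}z_\ell\ge G(v_k)-\eta-o(1).\tag{11}$$

A deviation outside $S$ at level $k$ has at most $p$ possible positions, so it contributes at most $p^{1-v_k^2}=p^{-\sum_{\ell\le k}x_\ell}$. A deviation inside $S$ at level $k$ contributes at most $sp^{-\sum_{\ell>k}y_\ell}$. The total $w_S$-weight of a profile is therefore at most
$$p^{-\sum_\ell(f_\ell x_\ell+d_\ell y_\ell)+o(1)}.\tag{12}$$
If some deviation outside $S$ is required to lie in $S'$, this bound gains a factor $Ks/p$.

Use primes for profiles relative to $S'$. Let $r\in[-2K,2K]$ be the residue of $|S'|-|S|$ modulo $4K+1$. If two profiles can produce the same message, the transmitted counts force
$$f_\ell+d'_\ell=f'_\ell+d_\ell+r\qquad\text{for every }\ell.\tag{13}$$
This is an equality of integers because all four counts lie in $[0,K]$. By subadditivity, it suffices to bound the contribution of one such pair of profiles. Let $k$ be the last index with $d'_k=0$, or $k=0$ if there is none. Then $d'_\ell\ge1$ for all $\ell>k$.

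*Case $r=0$.* Take $\alpha'=1/2$. The four counts cannot all vanish at any level, since that would give $\phi_i(S)=\phi_i(S')$. So (13) yields $f_\ell+d'_\ell\ge1$ at every level, and hence $f_\ell\ge1$ for $\ell\le k$. By (5) and (8),
$$\sum_\ell(f_\ell x_\ell+d'_\ell y_\ell)\ge v_k^2-1+D_k\ge E_1-2a\eta.$$
The same bound holds for $\sum_\ell(f'_\ell x_\ell+d_\ell y_\ell)$ by symmetry. Cauchy–Schwarz and (12) finish this case.

*Case $r\ge1$.* Take $\alpha'=\alpha$. For $\ell\le k$, (13) gives $f_\ell\ge f'_\ell+1$. Let $J=\{\ell\in[k]:f'_\ell=0\}$. Every vector with the primed profile has $F'_\ell=S'$ for $\ell\in J$. A vector with the unprimed profile can therefore share its message only if
$$H_{i\ell}\mathbf 1_{F_\ell}=H_{i\ell}\mathbf 1_{S'}\pmod 2\qquad\text{for all }\ell\in J.$$
Let $V$ be the total weight of the unprimed vectors that pass this test.

A vector with $F_\ell\ne S'$ for all $\ell\in J$ passes with probability $p^{-\sum_Jz_\ell}$. If instead $F_\ell=S'$ for some $\ell\in J$, then $f_\ell\ge1$ shows that a deviation outside $S$ lies in $S'$. These vectors gain the factor $Ks/p\le p^{-\sum_Jz_\ell+o(1)}$. Thus
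$$\mathbb E_HV\le p^{-\sum_\ell f_\ell x_\ell-\sum_Jz_\ell+o(1)}.$$

Apply Hölder's inequality over the messages that pass the test, then $\mathbb EV^\alpha\le(\mathbb EV)^\alpha$, and use (12) for the primed profile. The expected contribution is at most $p^{-\Xi+o(1)}$, where
$$\Xi=\sum_\ell\Big[\alpha f_\ell x_\ell+\alpha z_\ell\mathbf 1\{\ell\in J\}+(1-\alpha)(f'_\ell x_\ell+d'_\ell y_\ell)\Big].$$
We bound each summand from below.

- If $\ell>k$, it is at least $(1-\alpha)y_\ell$.
- If $\ell\in J$, it is at least $\alpha(x_\ell+z_\ell)$.
- If $\ell\le k$ and $\ell\notin J$, then $f'_\ell\ge1$ and $f_\ell\ge2$. By (11), it is at least $(1+\alpha)x_\ell\ge\alpha(x_\ell+z_\ell)$.

Summing and using (11), (5) and (7),
$$\Xi\ge\alpha\big(v_k^2-1+G(v_k)-\eta\big)+(1-\alpha)D_k-o(1)\ge E_1-(2a+1)\eta-o(1).$$

*Case $r\le-1$.* Exchange $S$ and $S'$, and take $\alpha'=1-\alpha$. ∎

### C. Analysis of Consensus at Server-Side

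**Achievability in (i).** Algorithm 1 fails only if more than $c_0N$ clients err. By independence and Lemma 2, this has probability at most $2^Ne^{-c_0c_1n\min(\rho^2,1)}$. Since $m\min(\rho^2,1)\ge C\log p$, a large $C$ absorbs the factor $2^N$.

**Achievability in (ii), and in (iii) for $\tau<1$.** Here $\gamma=1$, and a message holds at least $p^{1-\tau^2-o(1)}$ pairs. On $\Psi$, the count $|F_1\setminus T|$ is bounded by a binomial variable with mean at most $p^{1-v_1^2+o(1)}$. Such a variable $V$ satisfies $\mathbb P(V\ge t)\le(e\,\mathbb EV/t)^t$ for $t\ge\mathbb EV$. As $v_1>\tau$ and $s=p^{o(1)}$, the list overflows with probability $p^{-\omega(1)}$.

By (6), the received level of $j$ equals $\ell$ with probability at most $p^{-A_\ell+o(1)}$ if $j\notin T$, and at most $p^{-D_\ell+o(1)}$ if $j\in T$. When rule (4) errs, the true hypothesis has the larger of the two total costs. Let $\alpha$ attain the maximum in (3). The error probability for one coordinate is then at most
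$$\Big(p^{o(1)}\sum_{\ell=0}^Lp^{-\alpha A_\ell-(1-\alpha)D_\ell}\Big)^N.$$
By (5), the exponent for $\ell=0$ is at least $(1-\alpha)(a-\tau)^2-2a\eta$. For $\ell\ge1$ it is at least $\alpha(1-\alpha)a^2-2a\eta$, because
$$\alpha u^2+(1-\alpha)(a-u)^2=\alpha(1-\alpha)a^2+\big(u-(1-\alpha)a\big)^2.\tag{14}$$
A union bound over coordinates costs a factor $p=p^{o(N)}$. Algorithm 2 thus attains $E_1-2a\eta$. Taking $\tau=0$ gives $a^2/4-2a\eta$, as needed for (ii).

**Achievability in (iii) for $\tau=1$.** Call a client *good* if $F_\ell=T$ for some $\ell$. For a client that is not good, let $k$ be the last index with $T\subseteq F_k$, or $k=0$ if there is none. If $k\ge1$, some null score has magnitude at least $v_k$. If $k<L$, some true score has magnitude below $v_{k+1}$. By (6), (5) and (8), a client fails to be good with probability at most
$$p^{o(1)}\sum_{k=0}^Lp^{-(v_k^2-1)-D_k}+\mathbb P(\Psi^c)\le p^{-E_2+2a\eta+o(1)}.$$
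If at least $\eta N$ clients are good, one level has at least $\xi N$ correct symbols, and so $T\in\mathcal L$. For small $\eta$ this gives
$$\mathbb P(T\notin\mathcal L)\le2^Np^{-(1-\eta)(E_2-2a\eta-o(1))N}.\tag{15}$$

Now fix $S'\in\mathcal S\setminus\{T\}$ and take $\alpha'$ from Theorem 2. By (9) and the independence of the clients and their hash matrices,
$$\mathbb P\Big(\prod_iW_{iS'}(\mu_i)\ge\prod_iW_{iT}(\mu_i)\Big)\le p^{o(N)}\prod_i\mathbb E_H\sum_\mu W_{iT}(\mu)^{\alpha'}W_{iS'}(\mu)^{1-\alpha'}.$$
Theorem 2 bounds at least $(1-\xi)N$ of the factors. The others are at most $3$, by (10) and Hölder's inequality. We sum over all of $\mathcal S$, which has at most $(p+1)^s=p^{o(N)}$ elements. Adding (15) and using $E_2\ge E_1$ gives exponent at least $E_1-O(\eta)$.

**Achievability in (iv).** We may assume $a>1$. In the first round, the clients send only the symbols $\phi_i(F_{i\ell})$, and the server forms $\mathcal L$. For each pair of sets in $\mathcal L$, it broadcasts one coordinate on which they differ. This takes $O(\log p)$ bits.

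Each client returns the levels of these $O(1)$ coordinates on a grid with $\tau=0$ and step at most $\eta$. The server applies (4) to them and outputs the member of $\mathcal L$ consistent with all the answers, if there is one.

The protocol succeeds whenever $T\in\mathcal L$ and rule (4) would be correct on all $p$ coordinates. By (15) and the proof of (ii), its exponent is at least $E_2-O(\eta)$. Its cost is $O(N+s\log p)=o(B)$.

Letting $L$ grow proves all the achievability claims.

### D. Converse Bounds

**Converse in (i).** For fixed shared randomness, a protocol has at most $2^B$ outputs. Under a uniform support of size $s$, it succeeds with probability at most $2^B/\binom ps$. This gives the first bound.

At most $B$ clients speak in any execution. We can therefore simulate the protocol from $Bm$ samples, giving each client a fresh data set when it first speaks. The one-sample Hellinger affinity between $\theta^*=0$ and $\theta^*=\beta e_1$ is $\mathbb Ee^{-\rho^2x^2/8}=(1+\rho^2/4)^{-1/2}$, where $x\sim\mathcal N(0,1)$. The two errors of any test sum to at least half the squared affinity. Hence $P_e\ge\frac14e^{-Bm\rho^2/4}$, which is the second bound.

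**Tilted distributions.** Now work in regime (2), scaled so that $\sigma=1$. Let $P_0$ and $P_j$ be the laws of one client's data under $\theta^*=0$ and $\theta^*=\rho e_j$. Let $X^{(j)}$ be the $j$th design column, and put $U_j=\langle X^{(j)},Y\rangle/\|Y\|_2$. Under $P_0$, the $U_j$ are independent standard normal variables, independent of $Y$.

For $u\in[0,a]$ and $h=u\sqrt{2\log p}$, define $Q_{j,u}$ by
$$dQ_{j,u}/dP_0=\Lambda_j=e^{hU_j-h^2/2}.$$
Then
$$\log\frac{dQ_{j,u}}{dP_j}=hU_j-\frac{h^2}2-\rho\|Y\|_2U_j+\frac{\rho^2}2\|X^{(j)}\|_2^2.$$
Under $Q_{j,u}$ we have $U_j\sim\mathcal N(h,1)$, $Y\sim\mathcal N(0,I_m)$ and $\|X^{(j)}\|_2^2-U_j^2\sim\chi^2_{m-1}$. Since $m/\log p\to\infty$,
$$\frac1{\log p}\log\frac{dQ_{j,u}}{dP_j}\longrightarrow(a-u)^2\quad\text{in }L^1(Q_{j,u}).\tag{16}$$

Define $\pi(u)=0$ for $u<\tau$, and $\pi(u)=u^2-1+\gamma$ for $u\ge\tau$.

**Lemma 5.** *For fixed $u$, the messages $\mu_i$ of any deterministic one-round protocol of cost $B$ satisfy*
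$$\frac1{Np}\sum_{i,j}\mathrm{KL}\big(Q_{j,u}^{\mu_i}\,\|\,P_0^{\mu_i}\big)\le(\pi(u)+o(1))\log p,$$
*uniformly over such protocols.*

*Proof.* Write $Q_j=Q_{j,u}$. If $u\ge\tau$ and $\gamma=1$, the claim follows from data processing, since $\mathrm{KL}(Q_j\|P_0)=u^2\log p$.

If $u\ge\tau$ and $\gamma<1$, then $u\ge1$. Let $\bar Q=p^{-1}\sum_jQ_j$. For client $i$, the average over $j$ equals $\mathrm{KL}(\bar Q^{\mu_i}\|P_0^{\mu_i})$ plus the information that $\mu_i$ carries about a uniform index $j$. That information is at most $b_i\log2$, which averages to at most $(\gamma+o(1))\log p$. By symmetry and Jensen's inequality conditional on $U_1$,
$$\mathrm{KL}(\bar Q\|P_0)=\mathbb E_{Q_1}\log\Big(\frac1p\sum_j\Lambda_j\Big)\le\mathbb E_{Q_1}\log\Big(1+\frac{\Lambda_1}p\Big)\le(u^2-1)\log p+h+\log2.$$
Data processing finishes this case.

Finally, let $u<\tau$ and put $\Gamma=p^{(u^2+\tau^2)/2}$. Split $Q_j=(1-\delta)Q'_j+\delta Q''_j$ by conditioning on $\Lambda_j\le\Gamma$ and on its complement. A Gaussian tail bound gives $\delta\le p^{-\Omega(1)}$. By Cauchy–Schwarz,
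$$\delta\,\mathrm{KL}(Q''_j\|P_0)=\mathbb E_{Q_j}[\log\Lambda_j;\Lambda_j>\Gamma]+\delta\log(1/\delta)=o(1).$$
The density $dQ'_j/dP_0$ depends only on $U_j$ and is at most $2\Gamma$. For any possibly randomized function $M$ of the data, convexity therefore gives
$$\mathrm{KL}\big((Q'_j)^M\|P_0^M\big)\le\mathbb E_{Q'_j}\mathrm{KL}\big(P_0^{M\mid U_j}\|P_0^M\big)\le2\Gamma\,I_{P_0}(U_j;M).\tag{17}$$
Independence of the $U_j$ gives $\sum_jI_{P_0}(U_j;\mu_i)\le b_i$. By convexity again, the average in the lemma is at most $2\Gamma b/p+o(1)$. This is $o(1)$ because $b=p^{1-\tau^2+o(1)}$. ∎

**Converse in (iii).** Fix $\varepsilon>0$. We first find a finitely supported distribution of $u\in[0,a]$ with
$$\mathbb E\,\pi(u)\le E_1+\varepsilon,\qquad\mathbb E(a-u)^2\le E_1+\varepsilon.\tag{18}$$
If $a\le\tau$, take a single $u$ slightly below $a$. Otherwise, consider the compact set
$$\mathcal C=\{(0,(a-\tau)^2)\}\cup\{(\pi(u),(a-u)^2):\tau\le u\le a\},$$
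and let $e(\alpha)=\min_{(x,y)\in\mathcal C}[\alpha x+(1-\alpha)y]$.

Put $\alpha_0=1-\tau/a$. For $\alpha\le\alpha_0$, identity (14) shows that $e(\alpha)$ is the minimum appearing in (3). Since $\tau^2\ge1-\gamma$, we have $e(\alpha_0)=(1-\alpha_0)(a-\tau)^2$. For $\alpha>\alpha_0$ we have $e(\alpha)\le(1-\alpha)(a-\tau)^2\le e(\alpha_0)$. Thus $\max_\alpha e(\alpha)\le E_1$.

By the minimax theorem, some finite convex combination of points of $\mathcal C$ has both coordinates at most $E_1$. The point $(0,(a-\tau)^2)$ is approached as $u\uparrow\tau$, or attained at $u=0$ if $\tau=0$. This proves (18).

Now fix the shared randomness. Choose $u_1,\dots,u_N$ in proportions converging to this distribution, and assign them to the clients by a uniformly random permutation. By Lemma 5, some assignment and some $j$ satisfy
$$\sum_i\mathrm{KL}\big(Q_{j,u_i}^{\mu_i}\|P_0^{\mu_i}\big)\le(E_1+\varepsilon+o(1))N\log p.$$
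Put $\mathbb Q=\bigotimes_iQ_{j,u_i}$, and define
$$S_0=\sum_iV_i,\qquad V_i=\log\frac{Q^{\mu_i}_{j,u_i}(\mu_i)}{P_0^{\mu_i}(\mu_i)},\qquad S_1=\log\frac{d\mathbb Q}{dP_j^{\otimes N}}.$$

Under $\mathbb Q$ the $V_i$ are independent, with $\mathbb Ee^{-V_i}\le1$ and $\mathbb Ee^{V_i}\le\mathbb E_{P_0}\Lambda_j^2\le p^{2a^2}$. Hence $\mathbb EV_i^2=O(\log^2p)$. Let $t=(E_1+2\varepsilon)N\log p$. Chebyshev's inequality gives $\mathbb Q(S_0>t)\to0$, while (16) and (18) give $\mathbb Q(S_1>t)\to0$. Therefore
$$P_0^{\otimes N}(\hat T\ne\emptyset)+P_j^{\otimes N}(\hat T=\emptyset)\ge e^{-t}\big[\mathbb Q(\hat T\ne\emptyset,S_0\le t)+\mathbb Q(\hat T=\emptyset,S_1\le t)\big]\ge\tfrac12e^{-t}.$$

The index $j$ may depend on the shared randomness. We sum the errors over all $p+1$ hypotheses and then average over that randomness, which gives $P_e\ge e^{-t}/(2p+2)$. Since $N\to\infty$, the exponent is at most $E_1+2\varepsilon$.

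**Converse in (ii).** Repeat the change of measure with $j=1$, every $u_i=a/2$, and the full data in place of the messages. Both $S_0$ and $S_1$, divided by $N\log p$, converge to $a^2/4$ in $\mathbb Q$-probability.

**Converse in (iv).** By (ii), it remains to bound the exponent by $(a-1)_+^2$. Fix $0<u<\min(a,1)$ and the shared randomness. Take $Q'_j,\Gamma,\delta$ as in Lemma 5, with $\tau=1$.

The transcript $\Pi$ has at most $2^B$ values. Under the null the $U_{ij}$ are independent, so some $j$ has $\sum_iI(U_{ij};\Pi)\le B/p$.

The inputs that produce a given transcript form a product set. Hence the clients' data remain independent given $\Pi$. It follows that the likelihood ratio of $\Pi$ under $(Q'_j)^{\otimes N}$ against the null is $\prod_ir_i$, where $r_i$ is the ratio when only client $i$ has law $Q'_j$. We have $(1-\prod_ir_i)_+\le\sum_i(1-r_i)_+$. Pinsker's inequality and (17) then give
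$$\mathrm{TV}\Big(\big((Q'_j)^{\otimes N}\big)^\Pi,\big(P_0^{\otimes N}\big)^\Pi\Big)\le\sum_i\sqrt{\Gamma I(U_{ij};\Pi)}\le\sqrt{N\Gamma B/p}=o(1),$$
because $N\le B=p^{o(1)}$. Replacing $Q'_j$ by $Q_{j,u}$ adds at most $N\delta=o(1)$.

So either the error under the null is at least $1/2$, or $Q_{j,u}^{\otimes N}(\hat T=\emptyset)\ge1/2-o(1)$. In the second case, (16) and the same change of measure give
$$P_j^{\otimes N}(\hat T=\emptyset)\ge p^{-((a-u)^2+o(1))N}.$$
Average over the shared randomness as before, and let $u\uparrow\min(a,1)$. This completes the proof of Theorem 1. ∎

## V. Numerical Illustration

For $a>1$, the two extreme cases of (3) at subpolynomial budgets are
$$E_1(a,0,1)=\frac{(a^2-1)^2}{4a^2},\qquad E_1(a,1,1)=\begin{cases}(a-1)^2(2a-1)/a^2,&a\le2+\sqrt2,\\ a^2/4,&a\ge2+\sqrt2.\end{cases}$$

For comparison, consider majority voting on exactly Gaussian scores. Short lists require a threshold $u\ge1$. A binomial tail calculation gives exponent $\frac12\min\{u^2,(a-u)_+^2\}$, whose maximum is $E_2/2$. The first formula above gives $E_1(a,0,1)\ge\frac9{16}E_2$. Thus messages too short to name one feature are already more reliable than this idealized vote.

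**Table II.** Exponents computed from the formulas. Larger is better.

| $a$ | Majority vote | One round, $b=o(\log p)$ | One round, $b=\log_2p$ | Two rounds | Centralized |
|---|---|---|---|---|---|
| 1.5 | 0.125 | 0.174 | 0.222 | 0.250 | 0.563 |
| 2 | 0.500 | 0.563 | 0.750 | 1.000 | 1.000 |
| 3 | 1.125 | 1.778 | 2.222 | 2.250 | 2.250 |
| 4 | 2.000 | 3.516 | 4.000 | 4.000 | 4.000 |

## VI. Conclusion

Under the conditions of [1] and for $\rho\le1$, an error exponent of the centralized order costs $\Theta(N+s\log(ep/s))$ bits. Above that cost, formula (3) gives the exact one-round trade-off between bits and samples. At subpolynomial total cost, two rounds are as good as any number.

The order bound allows an unknown correlated design. The exact exponents are proved only for $\Sigma=I$, $s=p^{o(1)}$ and a support whose size is bounded but unknown. The degree of the polynomial running time of Algorithm 3 grows as $\varepsilon\to0$. We leave open the exact exponents for correlated designs, polynomial sparsity and a known support size.

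## References

[1] H. Barghi, A. Najafi, S. A. Motahari, "Distributed sparse feature selection in communication-restricted networks," arXiv:2111.02802.

[2] R. Fonseca, B. Nadler, "Distributed sparse linear regression under communication constraints," arXiv:2301.04022.

[3] J. D. Lee, Q. Liu, Y. Sun, J. E. Taylor, "Communication-efficient sparse regression," *JMLR*, 2017.

[4] A. Barik, J. Honorio, "Exact support recovery in federated regression with one-shot communication," arXiv:2006.12583.

[5] C. Amiraz, R. Krauthgamer, B. Nadler, "Distributed sparse normal means estimation with sublinear communication," arXiv:2102.03060.

[6] C. Amiraz, R. Krauthgamer, B. Nadler, "Recovery guarantees for distributed-OMP," arXiv:2209.07230.

[7] J. Chang, Y. Jiang, L. Yang, W.-X. Zhou, "Communication-efficient distributed quantile regression via signed voting," arXiv:2611.40929.

[8] T.-Y. Wang, Y. S. Han, P. K. Varshney, P.-N. Chen, "Distributed fault-tolerant classification in wireless sensor networks," *IEEE J. Sel. Areas Commun.*, 2005.

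[9] C. Yao, P.-N. Chen, T.-Y. Wang, Y. S. Han, P. K. Varshney, "Performance analysis and code design for minimum Hamming distance fusion in wireless sensor networks," *IEEE Trans. Inf. Theory*, 2007.

[10] J. N. Tsitsiklis, "Decentralized detection by a large number of sensors," *Math. Control Signals Systems*, 1988.

[11] W. P. Tay, "The value of feedback in decentralized detection," arXiv:1108.6121.

[12] H. Shimokawa, T. S. Han, S. Amari, "Error bound of hypothesis testing with data compression," *ISIT*, 1994.

[13] G. D. Forney, *Concatenated Codes*, MIT Press, 1966.

[14] R. E. Blahut, "Hypothesis testing and information theory," *IEEE Trans. Inf. Theory*, 1974.

[15] O. Shamir, "Fundamental limits of online and distributed algorithms for statistical learning and estimation," *NIPS*, 2014.

[16] M. Braverman, A. Garg, T. Ma, H. L. Nguyen, D. P. Woodruff, "Communication lower bounds for statistical estimation problems via a distributed data processing inequality," *STOC*, 2016.

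[17] T. Zhang, "Multi-stage convex relaxation for feature selection," *Bernoulli*, 2013.

[18] A. Javanmard, A. Montanari, "Debiasing the lasso: Optimal sample size for Gaussian designs," *Ann. Statist.*, 2018.

[19] V. Guruswami, M. Sudan, "Improved decoding of Reed–Solomon and algebraic-geometry codes," *IEEE Trans. Inf. Theory*, 1999.

[20] G. Raskutti, M. J. Wainwright, B. Yu, "Restricted eigenvalue properties for correlated Gaussian designs," *JMLR*, 2010.

## Appendix A: Construction of the Codes

*Proof of Lemma 1.* We use two facts.

First, suppose a collection of words pairwise agree in at most a fraction $x^2/9$ of their positions, where $0<x\le1$. Then at most $3/x$ of them agree with a given word in a fraction $x$ or more. Otherwise, the agreement sets of $J=\lceil2/x\rceil\le3/x$ of them would cover a fraction at least $Jx-\binom J2x^2/9>1$.

Second, given $P$ distinct points in the plane over a finite field, all polynomials of degree at most $d$ that pass through more than $\sqrt{dP}$ of them can be found in time polynomial in $P$ and the field size [19].

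*Base code.* Put $\zeta=\xi^3/200$. Let $t$ be the least positive integer with $\lceil k_0/t\rceil\le\zeta2^t$. Represent $S$ by its rank in $\mathcal S$, and encode the rank with the Reed–Solomon code of length $2^t$ and dimension $\lceil k_0/t\rceil$ over $\mathbb F_{2^t}$.

For the inner code, take an alphabet of size $A=2^{\lceil2/\zeta\rceil}$. Greedily choose $2^t$ words of length $t$ that pairwise agree in at most $\zeta t$ positions. Each choice excludes at most $2^tA^{(1-\zeta)t}\le A^t/2^t$ words, so the search succeeds. It takes time polynomial in $2^t$.

The concatenated code has length $n_0=t2^t=O_\xi(k_0)$. Distinct codewords agree in at most $2\zeta n_0$ positions.

Suppose a codeword agrees with a received word in at least $\xi n_0/2$ positions. Then at least a fraction $\xi/4$ of the inner blocks have relative agreement at least $\xi/4$. By the first fact, each block has at most $12/\xi$ candidate symbols with this agreement. Since $\xi/4>\sqrt{12\zeta/\xi}$, the second fact finds every such codeword.

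*Part (b).* Put $w=\lceil n_0/N\rceil$. Repeat the base codeword periodically to length $Nw$ and cut it into $N$ blocks, which are the symbols $\phi_i$. There are $r\ge1$ full copies and at most one partial copy.

Distinct codewords agree in at most $2\zeta n_0(r+1)\le4\zeta Nw$ positions, and hence in at most $4\zeta N\le\xi^2N/9$ blocks. The first fact bounds the list size. If a codeword agrees with the received word in $\xi N$ blocks, some copy has at least $\xi Nw/(r+1)\ge\xi n_0/2$ agreements. It is therefore found by list-decoding every copy, with the partial copy padded arbitrarily.

*Part (a).* Take $\xi=1/2$. The base code corrects $n_0/4$ errors, by list-decoding and choosing the nearest codeword. Write it in binary, with length $n_1=n_0\log_2A$. Repeat and cut it as above, with $w=\lceil n_1/N\rceil$ and $r\ge1$ full copies.

For $c_0=1/(20\log_2A)$, any $c_0N$ wrong blocks contain at most $2c_0rn_1=rn_0/10$ wrong bits. More than half of the full copies then decode correctly, and a majority vote recovers $S$. ∎

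## Appendix B: Proof of Lemmas

We use [20, Theorem 1]. For a Gaussian design with $m$ rows and unit-diagonal covariance, with probability at least $1-C'e^{-c'm}$,
$$\|Xv\|_2/\sqrt m\ge\tfrac14\|\Sigma^{1/2}v\|_2-9\sqrt{\log p/m}\,\|v\|_1\qquad\text{for all }v.$$
Here $C',c'>0$ are absolute constants. For $m\ge Cs\log p$, this implies
$$\|Xv\|_2^2/m\ge\kappa\|v\|_2^2\qquad\text{whenever }\|v\|_1\le5\sqrt s\,\|v\|_2.\tag{19}$$

*Proof of Lemma 2.* Condition on a design that satisfies (19) and has squared column norms at most $2m$. This excludes probability $O(pe^{-cm})$.

Let $\theta^o$ be the least-squares fit on $T$, and put $\psi=X^\top(Y-X\theta^o)/m$, so that $\psi_T=0$. The coordinates of $\theta^o-\theta^*$ and of $\psi$ are centered Gaussians, with variances at most $\sigma^2/(\kappa m)$ and $2\sigma^2/m$ respectively. Except with probability $4pe^{-cm\rho^2}$,
$$\|\theta^o-\theta^*\|_\infty\le\beta/4,\qquad\|\psi\|_\infty\le\lambda/2.$$

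Consider an update with $|S\triangle T|\le s$, which holds at the start. Put $\Delta=\hat\theta-\theta^o$. Comparing the objective at $\hat\theta$ and at $\theta^o$ gives
$$\frac{\|X\Delta\|_2^2}{2m}\le\psi^\top\Delta+\lambda\|\Delta_{T\setminus S}\|_1-\lambda\|\Delta_{(S\cup T)^c}\|_1\le\lambda\|\Delta_{S\triangle T}\|_1-\frac\lambda2\|\Delta_{(S\cup T)^c}\|_1.$$
Hence $\|\Delta\|_1\le3\sqrt{2s}\,\|\Delta\|_2$, and (19) yields
$$\|\Delta\|_2^2\le4\lambda^2|S\triangle T|/\kappa^2=\beta^2|S\triangle T|/64.$$
Every coordinate misclassified after the update has $|\Delta_j|\ge\beta/4$. Each update therefore divides $|S\triangle T|$ by at least four, and the final set is $T$. For large $C$, the factors $p$ in the failure probabilities are absorbed into the exponent. ∎

*Proof of Lemma 3.* Scale so that $\sigma=1$, and let $\lambda$ be the penalty used for $\tilde\theta$. We have $m_1\ge R^{3/4}s\log p$. Except with probability $p^{-\omega(1)}$, the first sample satisfies (19) and $\|X^\top\omega/m_1\|_\infty\le\lambda/2$.

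For $\Delta=\theta^*-\tilde\theta$, the basic LASSO inequality then reads
$$\|X\Delta\|_2^2/m_1\le3\lambda\|\Delta_T\|_1-\lambda\|\Delta_{T^c}\|_1.$$
With (19), this gives $\|\Delta\|_2\le3\lambda\sqrt s/\kappa=O(R^{-1/4})$.

Condition on the first sample. On the second sample, put
$$r=Y-X\tilde\theta,\qquad V=1+\|\Delta\|_2^2,\qquad \chi=\frac{\|r\|_2^2}{m_2V}.$$
Then $m_2\chi\sim\chi^2_{m_2}$. Given $r$, the design rows are independent Gaussians with means $r_k\Delta/V$ and covariance $I-\Delta\Delta^\top/V$. Consequently,
$$\hat\theta^d-\theta^*=(\chi-1)\Delta+\sqrt{\chi V/m_2}\,\Big(g-(1-V^{-1/2})\langle g,\bar\Delta\rangle\bar\Delta\Big).$$
Here $g\sim\mathcal N(0,I_p)$ is independent of $(\Delta,r)$, and $\bar\Delta=\Delta/\|\Delta\|_2$, or zero if $\Delta=0$.

Put $t=R^{1/8}\sqrt{\log p}$, so that $t/\sqrt m\le R^{-3/8}$. Gaussian and chi-square tail bounds show that, except with probability $p^{-\omega(1)}$,
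$$|\chi-1|\le t/\sqrt m,\qquad\|g\|_\infty\le t,\qquad|\langle g,\bar\Delta\rangle|\le t.$$
Let $\Psi$ be the intersection of all these events. Since $m/m_2=1+O(R^{-1/4})$, on $\Psi$ we have
$$\|\sqrt m(\hat\theta^d-\theta^*)-g\|_\infty=O(R^{-1/4}t)=o(\sqrt{\log p}).$$
The claim follows because $a/\beta=\sqrt{m/(2\log p)}$. ∎

*Proof of Lemma 4.* If $G(u)=\gamma$, identity (14) bounds the left side of (7) below by $\alpha(1-\alpha)a^2-\alpha(1-\gamma)\ge E_1$.

Otherwise, the left side equals $(1+\alpha)(u^2-1)+(1-\alpha)(a-u)^2$. This quadratic has its vertex at $u_0=(1-\alpha)a/2$. If $u_0\le1$, its minimum on $[1,a]$ is $(1-\alpha)(a-1)^2\ge E_1$. If $u_0>1$, its minimum is
$$\alpha(1-\alpha)a^2+2u_0^2-(1+\alpha)\ge\alpha(1-\alpha)a^2\ge E_1.$$
This proves (7).

The minimum of the left side of (8) on $[1,a]$ is $(a-1)^2$ if $a\le2$. If $a\ge2$, it is $a^2/2-1\ge a^2/4$. Finally, $E_1\le E_2$ follows directly from (3). ∎
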